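# Sharp Bounds on the Correlation Between Actual and Estimated Classification Errors for Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The common error estimators have repeatedly been found to correlate poorly with the actual error of a designed classifier. This paper asks how large the correlation can be for *any* error estimator, and answers the question for Linear Discriminant Analysis (LDA) with Gaussian classes sharing a covariance matrix, known or estimated. For equal class sample sizes, every estimator that does not depend on the choice of coordinates has correlation less than 1/2 with the actual error, whatever the dimension, the sample size and the Bayes error. The best constant is given explicitly; it is about 0.482 and is approached in the univariate case. As the dimension grows, the best constant tends to 1/3. The bounds persist under arbitrary nonlinear transformations of the two errors, and therefore limit the regression of the actual on the estimated error as well as conditional bounds. They are extended to unequal sample sizes and, for known covariance, in minimax form to estimators with no invariance property.

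**Keywords:** Classification, Error Estimation, Linear Discriminant Analysis, Maximal Correlation, Regression, Resubstitution, Cross-Validation.

## 1 Introduction

When data are scarce, as in many gene-expression studies, one sample serves both to design a classifier and to estimate its error. An investigator who obtains a low estimate would like to conclude that this sample has produced an unusually good classifier. Whether that conclusion is justified depends on the joint behavior of the actual and estimated errors.

The evidence is discouraging. Weak correlation appears in the simulations of Efron [1] and is studied systematically by Hanczar, Hua and Dougherty [2]. Zollanvari, Braga-Neto and Dougherty [3] derived the joint distribution of the actual error with the resubstitution and leave-one-out estimators for univariate LDA, and approximated it in the multivariate case. In their small-sample examples the regression of the actual on the estimated error is almost flat. The same authors later obtained exact second-order moments in the univariate case [4] and double asymptotic approximations in the multivariate case [5]. Zollanvari and Dougherty treated the Bayesian minimum mean-square error estimator in a similar way [6].

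These results concern particular estimators. They leave open whether a larger sample, another dimension or a better estimator would give a strong correlation. Hastie, Tibshirani and Friedman [7, Sec. 7.12] guess that the difficulty affects other estimators too. The closest theorem known to us is due to Bates, Hastie and Tibshirani [8] and concerns least-squares regression. In the Gaussian linear model, they show that every linearly invariant estimator is independent of the actual prediction error given the design matrix. For Gaussian designs, they deduce that the correlation vanishes when dimension and sample size grow proportionally. We take from [8] the idea of treating all estimators at once through invariance. Its conclusion does not carry over to LDA, because the sample Mahalanobis distance is invariant and does carry information about the actual error.

We therefore ask: *what is the largest correlation that an error estimator can have with the actual error of LDA?* To our knowledge this question has not been considered, and no bound below 1 valid for all sample sizes and dimensions was known. With $n_0$ and $n_1$ points from the two classes and $n=n_0+n_1$, we prove that every invariant estimator $\hat\varepsilon$ of the actual error $\varepsilon$ satisfies

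$$\operatorname{Corr}(\varepsilon,\hat\varepsilon)^2\le 1-\frac{4n_0n_1}{n^2}\,(1-\rho_*^2),$$

where $\rho_*<1/2$ is an explicit constant. For $n_0=n_1$ the bound on the correlation is $\rho_*$, and it cannot be improved. The weak regression seen in [3] is thus due neither to small samples nor to the choice of estimator.

Section 2 fixes the notation and reduces the problem to the dependence between the length and the direction of a Gaussian vector. Section 3 solves the univariate case. Section 4 contains the main result and the high-dimensional limit. Section 5 treats regression, conditional bounds and estimators that are not invariant, and Section 6 concludes. The proofs are collected in the Appendix.

## 2 Mathematical Preliminaries

Let $X_1,\dots,X_{n_0}\sim N(\mu_0,\Sigma)$ and $X_{n_0+1},\dots,X_n\sim N(\mu_1,\Sigma)$ be independent vectors in $\mathbb R^p$, with $\Sigma$ positive definite and

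$$\Delta^2=(\mu_0-\mu_1)^T\Sigma^{-1}(\mu_0-\mu_1)>0 .$$

Write $\hat\mu_0,\hat\mu_1$ for the sample means, $D=\hat\mu_0-\hat\mu_1$ and $\hat\mu=(\hat\mu_0+\hat\mu_1)/2$. LDA assigns $x$ to class 0 when

$$W(x)=(x-\hat\mu)^TC^{-1}D\ge0 .$$

In the *known-covariance case*, $C=\Sigma$. In the *estimated-covariance case*, $C$ is the pooled sample covariance matrix, and we assume $n\ge p+2$. Results apply to both cases unless stated otherwise. The actual error $\varepsilon$ is the average of the two class-conditional error probabilities of the designed classifier. The sample Mahalanobis distance is $\hat\Delta=(D^TC^{-1}D)^{1/2}$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$.

An *error estimator* $\hat\varepsilon$ is any measurable function of the labeled sample and of an independent random variable $\omega$, which accounts for random folds or resampling. It is *invariant* if it is unchanged when a map $x\mapsto Gx+a$ is applied to all sample points. Here $a$ is any vector, and $G$ is any invertible matrix in the estimated-covariance case, or any matrix with $G\Sigma G^T=\Sigma$ in the known-covariance case.

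These are the symmetries of LDA itself. Hence resubstitution, leave-one-out, $k$-fold cross-validation, the bootstrap estimators and the plug-in estimator $\Phi(-\hat\Delta/2)$ are invariant, provided that resamples on which LDA is undefined are discarded. So is any function of several of them. An invariant estimator is even allowed to depend on the true value of $\Delta$.

The *maximal correlation* [9] of two random elements is

$$\rho_m(X,Y)=\sup_{g,h}\operatorname{Corr}\big(h(X),g(Y)\big),$$

where the supremum is over functions with finite positive variance, and is zero if there are none. It bounds the absolute value of the ordinary correlation. Equivalently, $1-\rho_m(X,Y)^2$ is the largest $c\le 1$ such that

$$E\operatorname{Var}\big(h(X)\mid Y\big)\ge c\operatorname{Var}h(X)\quad\text{for all square-integrable }h(X). \tag{1}$$

After a change of coordinates we may assume that $\Sigma=I$ and $\mu_0-\mu_1=\Delta e_1$, where $e_1$ is the first coordinate vector. Put

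$$\sigma^2=\frac1{n_0}+\frac1{n_1},\qquad \lambda=\frac\Delta\sigma,\qquad \gamma=\frac{n_1-n_0}{2n}.$$

Then $Z=D/\sigma$ is distributed as $N(\lambda e_1,I_p)$. Let $R=|Z|$, $U=Z/R$ and $T=e_1^TU$. In polar coordinates, the law of $(R,T)$ is proportional to

$$r^{p-1}e^{-r^2/2+\lambda rt}\,dr\,\nu(dt), \tag{2}$$

where $\nu$ is the law of one coordinate of a uniform point on the unit sphere. The conditional law of $R$ given $U$ depends only on $T$. Define

$$\rho_p(\lambda)=\rho_m(R,T).$$

The following lemma separates what the estimator sees from what determines the actual error. Representations of this kind go back to Bowker [10].

**Lemma 1.** *Let $\hat\varepsilon$ be invariant. There are random elements $\beta$, $\Xi$ and a standard Gaussian variable $N$, with $Z,\beta,\Xi,N$ mutually independent, such that $\hat\varepsilon$ is a function of $(R,\Xi)$, the unit vector $V$ in the direction of $C^{-1}D$ is a function of $(U,\beta)$, and*

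$$\varepsilon=\frac12\Big[\Phi\Big(-\frac{\Delta V_1}2+b\Big)+\Phi\Big(-\frac{\Delta V_1}2-b\Big)\Big],\qquad b=\frac N{\sqrt n}+\gamma\big(\sigma R\,V^TU-\Delta V_1\big). \tag{3}$$

*If the covariance is known or $p=1$, then $V=U$.*

*Proof.* See Appendix.

For $n_0=n_1$, the only link between the two errors is therefore the dependence between the length and the direction of $Z$. For $n_0\ne n_1$, the length also enters the offset $b$. The next theorem accounts for both effects.

**Theorem 1.** *For every invariant estimator,*

$$1-\rho_m(\varepsilon,\hat\varepsilon)^2\ \ge\ \frac{4n_0n_1}{n^2}\big(1-\rho_p(\lambda)^2\big).$$

*In particular, $\rho_m(\varepsilon,\hat\varepsilon)\le\rho_p(\lambda)$ when $n_0=n_1$.*

*Proof.* See Appendix.

It remains to bound $\rho_p(\lambda)$ uniformly in $p$ and $\lambda$.

## 3 Univariate Case

### 3.1 Equal Sample Sizes

For $p=1$, the variable $T=\pm1$ indicates whether the sample means are in the correct order. These two cases are called direct and reverse classification in [3].

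**Theorem 2.** *For $\lambda>0$,*

$$\rho_1(\lambda)^2=1-\frac{\varphi(\lambda)K(\lambda)}{4\lambda\,\Phi(\lambda)\Phi(-\lambda)},\qquad K(\lambda)=\int_{-\infty}^\infty\frac{e^{-s^2/(2\lambda^2)}}{\cosh s}\,ds . \tag{4}$$

*The constant $\rho_*=\sup_{\lambda>0}\rho_1(\lambda)$ satisfies*

$$\frac3{13}<0.2319<\rho_*^2\le0.247<\frac14 . \tag{5}$$

*Moreover, let $p=1$, fix $\lambda$, and let $n_0=n_1\to\infty$ with $\Delta=\lambda\sigma$. Then the invariant estimator*

$$\hat\varepsilon=\frac12-\frac{\lambda\sigma\varphi(0)}2\tanh\frac{\lambda\hat\Delta}{\sigma}$$

*satisfies $\operatorname{Corr}(\varepsilon,\hat\varepsilon)\to\rho_1(\lambda)$.*

*Proof.* See Appendix.

Numerical evaluation of (4) gives $\rho_*\approx0.482$, near $\lambda=2.5$. Only the bounds (5) are used in the proofs.

### 3.2 Unequal Sample Sizes

The bound of Theorem 1 weakens when the sample is unbalanced. This is unavoidable.

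**Theorem 3.** *Let $p=1$ with known variance, fix $\Delta$, and let $n\to\infty$ with $n_0/n\to q\in(0,1)$. Then the invariant statistic $(\hat\Delta-\Delta)^2$ satisfies*

$$\operatorname{Corr}\big(\varepsilon,(\hat\Delta-\Delta)^2\big)\to(1-2q)^2 .$$

*Proof.* See Appendix.

In this example the limit of $1-\operatorname{Corr}^2$ is at most $8q(1-q)$, while Theorems 1 and 2 show that it is at least $3q(1-q)$ for every invariant estimator. The dependence on the imbalance in Theorem 1 thus has the right order.

## 4 Multivariate Case

### 4.1 Bounds for All Sample Sizes

For $p\ge2$ the direction is a continuous variable, and we have no closed form for $\rho_p(\lambda)$. Instead, we bound it by a criterion in which $\lambda$ does not appear. Let

$$M(s)=\int e^{st}\,\nu(dt),\qquad A(s)=\frac{M'(s)}{M(s)} .$$

By (2), $A(s)$ and $A'(s)>0$ are the mean and variance of $T$ given $\lambda R=s$. The function $M$ satisfies $M''+(p-1)M'/s=M$. It is the modified Bessel function $I_0(s)$ for $p=2$, and $\sinh(s)/s$ for $p=3$.

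**Lemma 2.** *Let $p\ge2$, $\kappa>1$ and*

$$Q(s)=\kappa A'(s)-\frac{A(s)}s-\frac{2(p-2)}{s^2}.$$

*Suppose that $Q\le0$ on $(L,\infty)$ for some $L\ge0$. If $L>0$, suppose also that there are smooth functions $m,\zeta$ on $(0,L]$ with*

$$0<m\le s^{p-3}M,\qquad \zeta>0,\qquad \zeta'\ge0,\qquad -(m\zeta')'\ge s^{p-3}MQ\,\zeta . \tag{6}$$

*Then $\rho_p(\lambda)^2\le1/\kappa$ for every $\lambda>0$.*

*Proof.* See Appendix.

For $p\ge4$ it is enough to take $L=0$ and use the following variance inequality. Its proof uses the Riccati equation for $A$, a standard method for bounding ratios of Bessel functions [11, 12].

**Lemma 3.** *For $p\ge2$ and $s>0$,*

$$\frac1{s^2A'(s)}\ge\frac1{sA(s)}+\frac2{p+2}.$$

*Proof.* See Appendix.

Dimensions 2 and 3 require explicit functions $\zeta$. The outcome is as follows.

**Theorem 4.** *For all $p\ge2$ and $\lambda>0$,*

$$\rho_p(\lambda)\le\min\left\{\sqrt{\frac3{13}},\ \left(1+2\sqrt{\frac{p-2}{p+2}}\right)^{-1}\right\}. \tag{7}$$

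*Proof.* See Appendix.

By (5), the right-hand side of (7) is smaller than $\rho_*$. Theorems 1, 2 and 4 therefore establish the main result.

**Theorem 5.** *For every dimension, all sample sizes, all $\mu_0\neq\mu_1$ and $\Sigma$, and every invariant error estimator,*

$$\rho_m(\varepsilon,\hat\varepsilon)^2\le1-\frac{4n_0n_1}{n^2}(1-\rho_*^2)<1-\frac{3n_0n_1}{n^2}.$$

*If $n_0=n_1$, then*

$$|\operatorname{Corr}(\varepsilon,\hat\varepsilon)|\le\rho_m(\varepsilon,\hat\varepsilon)\le\rho_*<\frac12 .$$

*The constant $\rho_*$ is the best possible, even for the ordinary correlation, in both the known- and the estimated-covariance case.*

### 4.2 High Dimension

The bound (7) is $1/3+O(1/p)$. The next theorem shows that the limit $1/3$ is exact, and that the classical plug-in estimator attains it.

**Theorem 6.** *Let $n_0=n_1$.*

*(a) In the known-covariance case, fix $\Delta$ and let $p,n\to\infty$ with $4p/(n\Delta^2)\to c\in(0,\infty)$. Then*

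$$\operatorname{Corr}\big(\varepsilon,\Phi(-\hat\Delta/2)\big)\to\sqrt{\frac c{(2+c)(1+2c)}},$$

*which equals $1/3$ at $c=1$.*

*(b) In either covariance case, let $r_p$ be the supremum of $\operatorname{Corr}(\varepsilon,\hat\varepsilon)$ in dimension $p$, over all $n$, $\Delta$ and invariant estimators. Then $r_p\to1/3$ as $p\to\infty$.*

*Proof.* See Appendix.

The value $1/3$ comes from a partial cancellation. Noise in $D$ along $\mu_0-\mu_1$ that lengthens $D$ makes the classifier look better and also makes it better. Noise orthogonal to $\mu_0-\mu_1$ that lengthens $D$ makes the classifier look better but makes it worse. At $c=1$ the two contributions have variances in the ratio $2:1$, so the correlation is $(2-1)/(2+1)$.

### 4.3 Numerical Examples

Table 1 lists the bounds given by Theorems 1 and 4. Each entry holds for every total sample size, every Bayes error and every invariant estimator.

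| $p$ | 2, 3 | 4 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|---|
| $n_0:n_1=1:1$ | 0.481 | 0.465 | 0.434 | 0.380 | 0.356 | 0.338 |
| $n_0:n_1=3:2$ | 0.512 | 0.497 | 0.470 | 0.423 | 0.403 | 0.387 |

Table 1: Upper bounds on $\rho_m(\varepsilon,\hat\varepsilon)$, rounded upward.

## 5 Consequences for Regression and Conditional Bounds

Let $\bar\rho^{\,2}=1-4n_0n_1n^{-2}\big(1-\rho_p(\lambda)^2\big)$ be the bound of Theorem 1. Applying (1) to $\varepsilon$ and to the indicator of $\{\varepsilon<z\}$ gives, for every invariant estimator,

$$\operatorname{Var}E[\varepsilon\mid\hat\varepsilon]\le\bar\rho^{\,2}\operatorname{Var}\varepsilon,\qquad \operatorname{Var}P(\varepsilon<z\mid\hat\varepsilon)\le\bar\rho^{\,2}F(1-F), \tag{8}$$

where $F=P(\varepsilon<z)$.

With equal sample sizes, the regression therefore explains less than one quarter of the variance of the actual error, and at most $1/9+O(1/p)$ of it in dimension $p$. The bivariate gene-expression model in [3] has $n_0=18$ and $n_1=12$. There, no invariant estimator can explain as much as 27% of the variance.

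The second inequality in (8) limits the conditional bounds considered in [3]. If $F<1-\alpha$, Cantelli's inequality gives

$$P\Big(P(\varepsilon<z\mid\hat\varepsilon)\ge1-\alpha\Big)\le\frac{\bar\rho^{\,2}F(1-F)}{\bar\rho^{\,2}F(1-F)+(1-\alpha-F)^2}.$$

The left-hand side is the probability that the observed estimate justifies $z$ as a $100(1-\alpha)\%$ upper conditional bound on the actual error.

Some restriction such as invariance is needed for a bound at a fixed distribution, since an estimator with the true means built into it can reproduce $\varepsilon$ exactly. The next theorem shows that such an estimator must lose its advantage at other means. The proof is an averaging argument of Hunt–Stein type [13].

**Theorem 7.** *In the known-covariance case, fix $\Sigma$ and $\Delta$. Every error estimator, invariant or not, satisfies*

$$\sup_{\mu_0,\mu_1}E(\hat\varepsilon-\varepsilon)^2\ge(1-\bar\rho^{\,2})\operatorname{Var}\varepsilon,$$

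*where the supremum is over all pairs of means at Mahalanobis distance $\Delta$. The law of $\varepsilon$ is the same for all these pairs.*

*Proof.* See Appendix.

If $\Delta$ is known, the constant $E\varepsilon$ ignores the data and has mean-square error $\operatorname{Var}\varepsilon$. For $n_0=n_1$, no use of the data can reduce the worst-case root-mean-square error by as much as 14%.

## 6 Conclusion

For Gaussian LDA with equal sample sizes, the supremum of the correlation between the actual error and an invariant estimate is $\rho_*<1/2$, and in dimension $p$ the supremum tends to $1/3$. The weak regression observed for resubstitution and leave-one-out is thus a property of the classification problem. This does not make error estimates useless: they still tell an easy problem from a hard one, because they carry information about $\Delta$. What they do poorly is tell a good training sample from a bad one for the same problem.

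The analysis assumes a common covariance matrix and a fixed feature set, so it covers neither the unequal-variance model of [3] nor feature selection. We have not determined the best constant for each fixed $p\ge2$, or for a fixed unequal ratio $n_0:n_1$.

## Appendix

We use two classical tools. Let $S$ have a smooth positive density $f=e^{-\psi}$ on $(0,\infty)$. For $u\in C_c^\infty(0,\infty)$, put $\delta u=-(uf)'/f=u\psi'-u'$. Integration by parts gives the Bochner identity

$$E\,\delta u(S)^2=E\,u'(S)^2+E\big[u(S)^2\psi''(S)\big]. \tag{9}$$

The second tool is a form of the weighted van Trees inequality [14, 15], which we prove for completeness.

**Lemma 4.** *Let $Y$ given $S=s$ have a positive density $f(y\mid s)$, smooth in $s$, whose score $\partial_s\log f(Y\mid s)$ has conditional mean zero and continuous conditional variance $\mathcal I(s)$. If $\kappa>1$ and*

$$E\,\delta u(S)^2\ge(\kappa-1)\,E\big[u(S)^2\mathcal I(S)\big]\quad\text{for all }u\in C_c^\infty(0,\infty),$$

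*then $\rho_m(S,Y)^2\le1/\kappa$.*

*Proof.* Let $h=\delta u(S)$ and $\xi=u(S)\,\partial_s\log f(Y\mid S)$. Then $Eh=0$, $E[h\xi]=0$ and $E\xi^2\le Eh^2/(\kappa-1)$. With $f(s,y)$ the joint density, $h-\xi$ is the value at $(S,Y)$ of $-\partial_s[u(s)f(s,y)]/f(s,y)$. Hence $E[h-\xi\mid Y]=0$. For $g=E[h\mid Y]$ it follows that

$$Eh^2=E[(h-g)(h-\xi)]\le\big(E(h-g)^2\big)^{1/2}\Big(\frac\kappa{\kappa-1}Eh^2\Big)^{1/2}.$$

Thus $E\operatorname{Var}(h\mid Y)\ge(1-1/\kappa)\operatorname{Var}h$. Every mean-zero function $h\in C_c^\infty(0,\infty)$ has the form $\delta u$, with $u(s)=f(s)^{-1}\int_s^\infty hf$. These functions are dense among the mean-zero square-integrable functions, so (1) completes the proof. $\square$

### Proof of Lemma 1

Let $\bar X$ be the mean of all $n$ points. A fixed orthogonal transformation of the columns turns the $p\times n$ data matrix into $(\sqrt n\bar X,Z,\Gamma)$. The three blocks are independent, $\Gamma$ is a $p\times(n-2)$ matrix of independent standard Gaussian variables, and the pooled covariance matrix is $\Gamma\Gamma^T/(n-2)$. The map $x\mapsto Gx+a$ sends $(\bar X,Z,\Gamma)$ to $(G\bar X+a,GZ,G\Gamma)$. Hence

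$$\hat\varepsilon=F(Z,\Gamma,\omega)=F(GZ,G\Gamma,\omega)$$

for some function $F$ and all admissible $G$.

Choose an orthogonal matrix $O_U$, measurably in $U$, with $O_UU=e_1$. Then $\Gamma'=O_U\Gamma$ is a standard Gaussian matrix independent of $(Z,\bar X)$, and $\hat\varepsilon=F(Re_1,\Gamma',\omega)$. If the covariance is known or $p=1$, then $V=U$, and we take $\Xi=(\Gamma',\omega)$ and $\beta=0$.

Otherwise, let $a^T$ be the first row of $\Gamma'$ and let $B$ consist of the remaining rows. Put

$$\beta=(BB^T)^{-1}Ba,\qquad a_\perp=a-B^T\beta,\qquad \tilde B=(BB^T)^{-1/2}B .$$

The matrix

$$G=\begin{pmatrix}1&-\beta^T\\0&(BB^T)^{-1/2}\end{pmatrix}$$

fixes $e_1$, and $G\Gamma'$ consists of the row $a_\perp^T$ above the block $\tilde B$. So $\hat\varepsilon$ is a function of $R$ and $\Xi=(a_\perp,\tilde B,\omega)$. Also,

$$\Gamma'\Gamma'^T\binom1{-\beta}=\Gamma'a_\perp=|a_\perp|^2e_1 .$$

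Therefore $V$ is the unit vector in the direction of $O_U^T\binom1{-\beta}$, and

$$\hat\Delta^2=\sigma^2R^2\,\frac{n-2}{|a_\perp|^2},\qquad |a_\perp|^2\sim\chi^2_{n-p-1}. \tag{10}$$

Given $B$, the vectors $\beta\sim N(0,(BB^T)^{-1})$ and $a_\perp\sim N(0,I-\tilde B^T\tilde B)$ are independent. The matrices $BB^T$ and $\tilde B$ are independent, since the law of $B$ is invariant under right multiplication by orthogonal matrices. Hence $\beta$ is independent of $\Xi$.

In all cases, $N=\sqrt n\,V^T(\bar X-E\bar X)$ is standard Gaussian and independent of $(Z,\Gamma,\omega)$. The two class-conditional errors are $\Phi(-\Delta V_1/2\pm b)$, where $b=V^T\big(\hat\mu-(\mu_0+\mu_1)/2\big)$. Substituting $\hat\mu=\bar X+\gamma D$ gives (3). $\square$

### Proof of Theorem 1

By Lemma 1, $\hat\varepsilon$ and $\varepsilon$ are conditionally independent given $R$. Replacing a function of $\hat\varepsilon$ by its conditional mean given $R$ therefore preserves its covariance with any function of $\varepsilon$, and does not increase its variance. Thus $\rho_m(\varepsilon,\hat\varepsilon)\le\rho_m(\varepsilon,R)$.

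Condition on $(U,V)$. By (2) and Lemma 1, $R$ then has density $e^{-\psi}$ with

$$\psi(r)=\frac{r^2}2-\lambda Tr-(p-1)\log r+\text{const},$$

so that $\psi''\ge1$. By (3), observing $b$ is equivalent to observing $aR+N$, where $a=\sqrt n\,\gamma\sigma V^TU$ satisfies

$$a^2\le\tau:=n\gamma^2\sigma^2=\frac{(n_0-n_1)^2}{4n_0n_1}.$$

This observation has Fisher information $a^2$ about $R$, and (9) gives $E(\delta u)^2\ge Eu^2$. If $a\ne0$, Lemma 4 with $\kappa=1+1/a^2$ shows that the observation leaves unexplained at least the fraction $1/(1+a^2)$ of the conditional variance of any $h(R)$. If $a=0$, this is immediate. Since $\varepsilon$ is a function of $(V,b)$,

$$E\operatorname{Var}(h(R)\mid\varepsilon)\ge E\operatorname{Var}(h(R)\mid U,V,b)\ge\frac{E\operatorname{Var}(h(R)\mid T)}{1+\tau}\ge\frac{1-\rho_p(\lambda)^2}{1+\tau}\operatorname{Var}h(R).$$

Finally, $1/(1+\tau)=4n_0n_1/n^2$, and (1) gives the result. $\square$

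### Proof of Theorem 2

*The formula.* Every function of $T=\pm1$ is affine. Moreover, $E[T\mid R]=\tanh(\lambda R)$ and $\operatorname{Var}T=4\Phi(\lambda)\Phi(-\lambda)$. By (1),

$$1-\rho_1(\lambda)^2=\frac{E\cosh^{-2}(\lambda R)}{4\Phi(\lambda)\Phi(-\lambda)}.$$

The density of $R$ is $2\varphi(r)e^{-\lambda^2/2}\cosh(\lambda r)$, so the numerator is $\varphi(\lambda)K(\lambda)/\lambda$. This proves (4).

*The bounds.* Since $\cosh s\le e^{s^2/2}$, the numerator is at least $e^{-\lambda^2/2}(1+\lambda^2)^{-1/2}$. The denominator is the standard bivariate Gaussian probability of the complement of $[-\lambda,\lambda]^2$. This square contains the disk of radius $\lambda$, so the denominator is at most $e^{-\lambda^2/2}$. Hence

$$1-\rho_1(\lambda)^2\ge(1+\lambda^2)^{-1/2}>0.78\qquad\text{for }\lambda\le0.8 .$$

For larger $\lambda$, write $1-\rho_1(\lambda)^2=J(\lambda)/\Phi(\lambda)$, where

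$$J(\lambda)=\frac{\varphi(\lambda)K(\lambda)}{4\lambda\Phi(-\lambda)}=\frac{\int_0^\infty(1+e^{-2s})^{-1}e^{-s-s^2/(2\lambda^2)}\,ds}{\int_0^\infty e^{-s-s^2/(2\lambda^2)}\,ds}.$$

This is the mean of an increasing function under a family with monotone likelihood ratio, so $J$ is increasing. On an interval $[\lambda_1,\lambda_2]$ we therefore have $1-\rho_1^2\ge J(\lambda_1)/\Phi(\lambda_2)$.

Let $g$ be the integrand of $K(\lambda)$. Its Fourier transform $\hat g$ is a convolution of two positive, even, log-concave functions, so it is positive, even and decreasing on $[0,\infty)$. Poisson summation gives $\sum_kg(k)=\sum_j\hat g(2\pi j)$ and $\sum_kg(k+\frac12)=\sum_j(-1)^j\hat g(2\pi j)$, with sums over $\mathbb Z$. Since $\hat g(0)=K(\lambda)$,

$$\sum_kg(k+\tfrac12)\le K(\lambda)\le\sum_kg(k). \tag{11}$$

Keeping the terms with $|k+\frac12|<6$ on the left gives the following values.

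| $[\lambda_1,\lambda_2]$ | $K(\lambda_1)\ge$ | $J(\lambda_1)\ge$ | $\Phi(\lambda_2)\le$ | $1-\rho_1^2\ge$ |
|---|---|---|---|---|
| $[0.8,1.2]$ | 1.608 | 0.687 | 0.885 | 0.776 |
| $[1.2,1.6]$ | 2.054 | 0.722 | 0.946 | 0.763 |
| $[1.6,2]$ | 2.345 | 0.741 | 0.978 | 0.757 |
| $[2,\infty)$ | 2.540 | 0.753 | 1 | 0.753 |

Thus $\rho_*^2\le0.247$. At $\lambda=2.5$, the right-hand side of (11) is less than $2.704$. With $\varphi(2.5)<0.0175284$ and $\Phi(2.5)\Phi(-2.5)>0.006171$, formula (4) gives $\rho_1(2.5)^2>0.2319$. This proves (5).

*Attainment.* By (3),

$$\frac{1/2-\varepsilon}\Delta=\frac{\Phi(b+\Delta V_1/2)-\Phi(b-\Delta V_1/2)}{2\Delta}. \tag{12}$$

The right-hand side is bounded in absolute value by $\varphi(0)/2$. Here $V_1=T$, $b=N/\sqrt n$ and $\Delta\to0$, while the law of $Z$ does not change with $n$. So (12) converges in $L^2$ to $\varphi(0)T/2$.

Also, $\hat\Delta/\sigma$ equals $R$ if the variance is known, and tends to $R$ in probability if it is estimated. Therefore

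$$\operatorname{Corr}(\varepsilon,\hat\varepsilon)\to\operatorname{Corr}\big(T,E[T\mid R]\big)=\rho_1(\lambda).\qquad\square$$

### Proof of Theorem 3

Put $N'=Z-\lambda$. The event $T=-1$ has probability $\Phi(-\lambda)$, which is exponentially small in $n$. Outside this event, $(\hat\Delta-\Delta)^2=\sigma^2N'^2$ and $\sqrt n\,b=N+\sqrt n\,\gamma\sigma N'$. Taylor's formula in (3) gives

$$\varepsilon=\Phi(-\Delta/2)+\frac{\Delta\varphi(\Delta/2)}4\,b^2+O(b^4).$$

Hence, up to terms tending to zero in $L^2$, $n(\varepsilon-\Phi(-\Delta/2))$ is a fixed positive multiple of $(N+\sqrt n\gamma\sigma N')^2$, and $(\hat\Delta-\Delta)^2/\sigma^2$ is $N'^2$. For centered jointly Gaussian variables, the correlation of the squares is the square of the correlation. Here this equals $\tau/(1+\tau)=(n_0-n_1)^2/n^2$, which tends to $(1-2q)^2$. $\square$

### Proof of Lemma 2

We apply Lemma 4 to $S=\lambda R$ and $Y=T$. By (2), the density of $S$ is proportional to $s^{p-1}M(s)\,w(s)$, where $w(s)=e^{-s^2/(2\lambda^2)}$. The conditional density of $T$ with respect to $\nu$ is $e^{st}/M(s)$, so $\mathcal I(s)=A'(s)$.

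Write $u(s)=z(s)/s$ and pass to the variable $y=s^2$. The density of $S^2$ is $e^{-\Psi(y)}$, where

$$\Psi(y)=\frac y{2\lambda^2}-\frac{p-2}2\log y-\log M(\sqrt y)+\text{const},$$

and $\delta u=2(z\Psi_y-z_y)$, with subscripts denoting derivatives. The term containing $\lambda$ is linear in $y$, so it disappears from

$$4\Psi_{yy}=\frac1{s^2}\Big(\frac{2(p-2)}{s^2}+\frac As-A'\Big).$$

Applying (9) in the variable $y$, and using $4z_y^2=z'^2/s^2$, we obtain

$$E\,\delta u(S)^2-(\kappa-1)E\big[u(S)^2A'(S)\big]=E\,\frac{z'(S)^2-Q(S)z(S)^2}{S^2}.$$

It is therefore enough to show that, for $z\in C_c^\infty(0,\infty)$,

$$\int_0^\infty(z'^2-Qz^2)\,s^{p-3}Mw\,ds\ge0 . \tag{13}$$

The integrand is nonnegative on $(L,\infty)$. On $(0,L]$ we use Picone's identity $z'^2-(z^2/\zeta)'\zeta'=(z'-z\zeta'/\zeta)^2$. Since $z$ vanishes near 0,

$$\int_0^Lz'^2s^{p-3}Mw\,ds\ \ge\ \int_0^Lwm\zeta'\Big(\frac{z^2}\zeta\Big)'ds\ =\ \frac{wm\zeta'z^2}\zeta\Big|_{s=L}-\int_0^L\big[w'm\zeta'+w(m\zeta')'\big]\frac{z^2}\zeta\,ds .$$

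The boundary term is nonnegative and $w'm\zeta'\le0$. By (6), the last expression is at least $\int_0^LQz^2s^{p-3}Mw\,ds$. This proves (13). $\square$

### Proof of Lemma 3

Let $x=sA$, $B=s^2A'$ and $\theta=x/B>0$, and let a dot denote $s\,d/ds$. The differential equation for $M$ gives $B=s^2-x^2-(p-1)x$. Hence

$$\dot x=x+B,\qquad \dot B=(p-1)x-(2x+p-3)B,\qquad \dot\theta=1+(2x+p-2)\theta-(p-1)\theta^2 .$$

Put $H=(p+2)(\theta-1)-2x$ and $c=(p+2)\theta-1-1/\theta$. Substitution gives

$$\dot H+cH=(p+2)(\theta-1)^2\Big(3+\frac1\theta\Big)\ge0 .$$

Thus $H(s)\exp\int_1^sc(r)\,dr/r$ is nondecreasing. As $s\to0$ we have $x\to0$ and $\theta\to1$, so $H\to0$ and $c\to p>0$, and the product tends to 0. Therefore $H\ge0$. Dividing by $(p+2)x$ gives the claim. $\square$

### Proof of Theorem 4

By Lemma 3 and the Cauchy–Schwarz inequality,

$$\frac{sA+2(p-2)}{s^2A'}\ge\big(sA+2(p-2)\big)\Big(\frac1{sA}+\frac2{p+2}\Big)\ge\left(1+2\sqrt{\frac{p-2}{p+2}}\right)^2 .$$

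For $p\ge3$, Lemma 2 with $L=0$ gives the second bound in (7); for $p=2$ that bound is trivial. For $p\ge4$ the right-hand side is at least $(1+2/\sqrt3)^2>13/3$, so the first bound follows too. It remains to verify the hypotheses of Lemma 2 with $\kappa=13/3$ for $p=3$ and $p=2$.

*Case $p=3$.* Here $A=\coth s-1/s$, and

$$s^2Q=\frac{10}3-s\coth s-\frac{13}3\,\frac{s^2}{\sinh^2s}.$$

This is negative for $s\ge L=10/3$. Multiplying by $\sinh^2s$ and expanding gives

$$s^4M^2Q=-\frac{13}3s^2+\sum_{k\ge1}\Big(\frac{10}3-k\Big)\frac{2^{2k-1}s^{2k}}{(2k)!}\le-2s^2+\frac49s^4+\frac2{135}s^6-\frac2{945}s^8 .$$

The maximum of $2y/135-2y^2/945$ is $7/270$. So, on $(0,L]$,

$$M^2Q\le-\frac9{50}+\frac49+\frac7{270}<0.3<\frac4{\pi^2}.$$

Take $m=M$ and $\zeta(s)=\sin\big(\frac2\pi\int_0^sdr/M(r)\big)$. Since $\int_0^\infty r\,dr/\sinh r=\pi^2/4$, the function $\zeta$ is positive and increasing. Moreover, $-(M\zeta')'=4\zeta/(\pi^2M)\ge MQ\zeta$, which is (6).

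*Case $p=2$.* Put $v=s^2/4$. Then $M=I_0=\sum_kv^k/(k!)^2\ge(1+v/2)^2$. With $c_k=\binom{2k}k\big/\big(2((k+1)!)^2\big)$, the product formula for Bessel functions gives

$$I_0^2=\sum_{k\ge0}2(k+1)^2c_kv^k,\qquad \frac{I_0I_1}s=\sum_{k\ge0}(2k+1)c_kv^k,\qquad I_1^2=\sum_{k\ge0}2k(k+1)c_kv^k .$$

Hence $M^2A'=I_0^2-I_0I_1/s-I_1^2=\sum_kc_kv^k$, and

$$M^2Q=\sum_{k\ge0}\Big(\frac{10}3-2k\Big)c_kv^k\le\frac53+\frac v3-\frac{v^2}{18}-\frac{5v^3}{108}-\frac{49v^4}{4320}. \tag{14}$$

The polynomial on the right equals $-1/480$ at $v=3$, and its quotient by $v^2$ is decreasing. So $Q<0$ for $v\ge3$, and we take $L=\sqrt{12}$.

Let $t=v/(2+v)$, which ranges over $(0,3/5]$ for $s\in(0,L]$. Replace $49/4320$ in (14) by the smaller number $1/90$ and substitute $v=2t/(1-t)$. This yields

$$2(1-t)^4M^2Q\le F(t):=\frac{450-1620t+2100t^2-1240t^3+262t^4}{135}. \tag{15}$$

Choose

$$m=\frac{(1+v/2)^2}s,\qquad \zeta=t-\frac53t^2+\frac54t^3-\frac34t^4+\frac7{15}t^5 ,$$

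so that $m\le M/s$. Define

$$P(t)=-\zeta_{tt}=\frac{10}3-\frac{15}2t+9t^2-\frac{28}3t^3 .$$

The derivative of $P$ has negative discriminant, so $P$ is decreasing. Since $P(3/5)>0$, we have $P>0$ on $[0,3/5]$. Since $\zeta_t(3/5)=0.0044>0$, the function $\zeta$ is increasing and positive on $(0,3/5]$.

We have $dt/ds=s(1-t)^2/4$ and $m\zeta'=\zeta_t/4$. The last inequality in (6) therefore reads

$$t(1-t)P\ge2MQ\,\zeta .$$

This is clear where $Q\le0$. Where $Q>0$, the bound $M\ge(1-t)^{-2}$ and (15) give $2MQ\le F/(1-t)^2$. It is thus enough to prove that $(1-t)^3P-F\zeta/t\ge0$. Expansion gives

$$(1-t)^3P-\frac{F\zeta}t=\frac{t\,\Pi(2t-1)}{259200},$$

where

$$\Pi(x)=1211-17318x+99291x^2-16590x^3-89895x^4+42366x^5+10417x^6-1834x^7 .$$

We must show that $\Pi\ge0$ on $[-1,1/5]$.

On $[-1,0]$, only the terms of degrees 4 and 5 are negative. The terms of degrees 1, 2 and 3 dominate them, because

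$$17318+99291+16590=133199>132261=89895+42366 .$$

On $[0,1/5]$, the terms of degrees 5, 6 and 7 have a nonnegative sum, and $16590x^3+89895x^4\le6914x^2$. Hence

$$\Pi(x)\ge1211-17318x+92377x^2>0,$$

since $17318^2<3\cdot10^8<4\cdot1211\cdot92377$. This verifies (6). $\square$

### Proof of Theorem 6

Let $p,\lambda\to\infty$ with $p/\lambda^2\to c$, and put $Y=|(Z_2,\dots,Z_p)|$. The vector $(Z_1-\lambda,Y-\sqrt p)$ has bounded fourth moments. It converges in law to a pair $(\xi,\eta)$ of independent centered Gaussian variables with variances $1$ and $1/2$.

Let $x=(Z_1,Y)/\lambda$ and $x_0=(1,\sqrt p/\lambda)$. Then $R/\lambda=|x|$ and $T=x_1/|x|$. Each of these functions differs from its value at $x_0$ by at most $2|x-x_0|$. The delta method therefore applies with convergence of second moments. The two gradients at $(1,\sqrt c)$ are positive multiples of $(1,\sqrt c)$ and $(\sqrt c,-1)$. Hence

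$$\operatorname{Corr}(R,T)\to\operatorname{Corr}(\xi+\sqrt c\,\eta,\ \sqrt c\,\xi-\eta)=\sqrt{\frac c{(2+c)(1+2c)}}. \tag{16}$$

(a) Here $\lambda^2=n\Delta^2/4$ and $\hat\Delta=\Delta R/\lambda$. The function $r\mapsto\Phi(-\Delta r/2)$ is smooth and Lipschitz, with negative derivative. Applying it to both $R/\lambda$ and $T$ leaves the limit (16) unchanged. By (3), $\varepsilon=\Phi(-\Delta T/2)+O(N^2/n)$. The remainder is $o(1/\lambda)$ in $L^2$, so it does not affect the limit.

(b) Theorems 1 and 4 give $\limsup r_p\le1/3$. For the reverse inequality, fix $p$ and $\lambda=\sqrt p$, and let $n\to\infty$ with $\Delta=\lambda\sigma$. In either covariance case $V_1\to T$ in probability, so (12) converges in $L^2$ to $\varphi(0)T/2$. Also $\hat\Delta/\sigma\to R$ in $L^2$, by (10) when the covariance is estimated. Consequently $\big(1/2-\Phi(-\hat\Delta/2)\big)/\sigma\to\varphi(0)R/2$ in $L^2$. Thus $r_p\ge\operatorname{Corr}(R,T)$, and (16) with $c=1$ completes the proof. $\square$

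### Proof of Theorem 7

Take $\Sigma=I$. We may assume $0\le\hat\varepsilon\le1$, since truncation does not increase the mean-square error. Give the means a prior distribution under which $d=\mu_0-\mu_1$ is uniform on the sphere of radius $\Delta$ and, independently, $\vartheta=(n_0\mu_0+n_1\mu_1)/n$ is $N(0,kI)$. The supremum in the theorem is at least the resulting Bayes risk.

Put $Y=\bar X-\vartheta\sim N(0,I/n)$. The random elements $\vartheta$, $Y$, $\Gamma$, $\omega$ and $(d,D)$ are independent. The estimator is a function of $(\vartheta+Y,D,\Gamma,\omega)$, and $\varepsilon$ is a function of $(d,D,Y)$.

As $k\to\infty$, the total variation distance between the laws of $(\vartheta+Y,Y)$ and $(\vartheta,Y)$ tends to zero. Replacing the argument $\vartheta+Y$ of the estimator by $\vartheta$ therefore changes the Bayes risk by $o(1)$. After this replacement, all arguments of the estimator other than $D$ are independent of $(\varepsilon,D)$. The risk is then at least $E\operatorname{Var}(\varepsilon\mid D)$.

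By (3), $\varepsilon$ is a function of $R$, $T=U^Td/\Delta$ and $N=\sqrt n\,U^TY$. Given $D$, the variable $T$ has law proportional to $e^{\lambda Rt}\nu(dt)$, and $N$ is an independent standard Gaussian variable. By (2), this is also the law of $(T,N)$ given $R$ when the means are fixed. The lower bound therefore equals $E\operatorname{Var}(\varepsilon\mid R)$ in the fixed model. Since $R$ is an invariant statistic, Theorem 1 and (1) show that this is at least $(1-\bar\rho^{\,2})\operatorname{Var}\varepsilon$. $\square$

## References

[1] B. Efron, "Estimating the error rate of a prediction rule: improvement on cross-validation," *J. Amer. Statist. Assoc.*, vol. 78, pp. 316–331, 1983.

[2] B. Hanczar, J. Hua, and E. Dougherty, "Decorrelation of the true and estimated classifier errors in high-dimensional settings," *EURASIP Journal on Bioinformatics and Systems Biology*, Article ID 38473, 2007.

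[3] A. Zollanvari, U. Braga-Neto, and E. Dougherty, "Joint sampling distribution between actual and estimated classification errors for linear discriminant analysis," *IEEE Transactions on Information Theory*, vol. 56, pp. 784–804, 2010.

[4] A. Zollanvari, U. Braga-Neto, and E. Dougherty, "Exact representation of the second-order moments for resubstitution and leave-one-out error estimation for linear discriminant analysis in the univariate heteroskedastic Gaussian model," *Pattern Recognition*, vol. 45, pp. 908–917, 2012.

[5] A. Zollanvari, U. Braga-Neto, and E. Dougherty, "Analytic study of performance of error estimators for linear discriminant analysis," *IEEE Transactions on Signal Processing*, vol. 59, pp. 4238–4255, 2011.

[6] A. Zollanvari and E. Dougherty, "Moments and root-mean-square error of the Bayesian MMSE estimator of classification error in the Gaussian model," *Pattern Recognition*, vol. 47, 2014. arXiv:1310.1519.

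[7] T. Hastie, R. Tibshirani, and J. Friedman, *The Elements of Statistical Learning*. New York: Springer, 2nd ed., 2009.

[8] S. Bates, T. Hastie, and R. Tibshirani, "Cross-validation: what does it estimate and how well does it do it?," *J. Amer. Statist. Assoc.*, vol. 119, 2024. arXiv:2104.00673.

[9] A. Rényi, "On measures of dependence," *Acta Math. Acad. Sci. Hungar.*, vol. 10, pp. 441–451, 1959.

[10] A. Bowker, "A representation of Hotelling's $T^2$ and Anderson's classification statistic $W$ in terms of simple statistics," in *Studies in Item Analysis and Prediction* (H. Solomon, ed.), Stanford University Press, 1961.

[11] Á. Baricz, "Bounds for Turánians of modified Bessel functions," *Expositiones Mathematicae*, vol. 33, 2015. arXiv:1202.4853.

[12] D. Ruiz-Antolín and J. Segura, "A new type of sharp bounds for ratios of modified Bessel functions," *J. Math. Anal. Appl.*, vol. 443, 2016. arXiv:1606.02008.

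[13] E. Lehmann and G. Casella, *Theory of Point Estimation*. New York: Springer, 2nd ed., 1998.

[14] H. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*. New York: Wiley, 1968.

[15] R. Gill and B. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.
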